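# Recurrence analysis of regularized learning: noise need not drive play to the boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized learning with a constant learning rate, such as multiplicative weights, is the basic method for learning in games. In zero-sum games, discrete steps and noisy feedback push it to the boundary of the strategy space. In every finite game, nondegenerate noise in continuous time brings each player close to a pure strategy infinitely often.

It has remained open whether play can nevertheless stay fully mixed in the long run. We show that it can, in one explicit game with three players and two actions each. For every small learning rate $\eta$, learning in this game is positive recurrent in the interior, and every player has regret at least of order $\eta T$. This holds for multiplicative weights with sampled actions, for weak Gaussian payoff noise, and for two nondegenerate diffusion models. Without noise, one compact interior set absorbs every non-equilibrium orbit of the discrete algorithm. Suitable nondegenerate noise even keeps play near the uniform equilibrium almost all the time.

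## 1. Introduction

The long-run problem of learning in games is to describe the strategies that players end up using when each of them runs an online algorithm. The standard algorithm is follow-the-regularized-leader (FTRL), whose best-known case is multiplicative weights (Freund and Schapire [1]). With a constant learning rate $\eta$, multiplicative weights has long-run average regret $O(\eta)$ against arbitrary opponents. In self-play one expects to say much more.

In continuous time and without noise, FTRL preserves volume in the space of scores. This gives recurrent orbits in zero-sum games with an interior equilibrium (Mertikopoulos, Papadimitriou and Piliouras [2]). It also excludes interior attractors in every finite game (Flokas et al. [3]).

In discrete time, multiplicative weights moves to the boundary in zero-sum games (Bailey and Piliouras [4]; Cheung and Piliouras [5]). The same happens when players observe sampled actions (Bailey, Nagarajan and Piliouras [6]). Interior cycles are known in congestion games, for steps that are large relative to the payoff scale (Palaiopanos, Panageas and Piliouras [7]).

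A third line of work describes noisy feedback by a stochastic differential equation with state-dependent noise (Bravo and Mertikopoulos [8]). Its strongest general results are due to Cauvin, Legacci and Mertikopoulos [9]. They prove that in every finite game each player comes arbitrarily close to a pure strategy infinitely often, and that in harmonic games play drifts to the boundary on average. They summarize this as "uncertainty favors extremes". Interior stationary distributions are known for a single population playing against itself (Hofbauer and Imhof [10]) and for strongly monotone continuous games (Lotidis et al. [11]). In both cases a player's payoff vector depends on her own strategy, which never happens in a finite game.

These results leave the following question open. *Is there a finite game in which noisy FTRL has a stationary distribution on fully mixed profiles?*

The question is tied to regret. Fixed-step gradient ascent has sublinear regret in $2\times2$ zero-sum games (Bailey and Piliouras [12]). The self-play lower bound of Chen and Peng [13] for multiplicative weights is $\Omega(\sqrt T)$. Bravo and Mertikopoulos [8, Section 3] conjecture that noise can cause linear regret at a constant learning rate when the payoff stream is arbitrary. We ask for more: the payoffs must come from other FTRL players in a fixed game.

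We answer both questions with a single game, which works for all small $\eta$.

* With sampled actions, with weak Gaussian noise, and in instances of the diffusion models of [8] and [9], learning is positive recurrent in the interior. Every player has average regret at least of order $\eta$ (Theorem 4.7).
* Without noise, the discrete algorithm has an interior attractor for every small step, although its continuous-time limit has none. For each such step the attractor survives small changes of the payoffs (Theorem 4.8).
* Nondegenerate noise can keep play arbitrarily close to the uniform equilibrium for an arbitrarily large fraction of the time (Theorem 4.9).

The theorems of [9] remain true in this game. The visits to nearly pure strategies that they guarantee can, however, occupy an arbitrarily small fraction of the time.

Two classical devices enter the proof. The payoff field is the cross product of the gradients of two conserved quantities, as in Nambu [14]. The Lyapunov function carries a small corrector, as in Blankenship and Papanicolaou [15].

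Section 2 introduces the game and the continuous dynamics, and Section 3 gives the discrete algorithm. Section 4 proves the estimates and then the three theorems. Section 5 concludes.

## 2. Regularized Learning Dynamics

Three players choose actions $s_1,s_2,s_3\in\{-1,1\}$ and receive

$$
u_1=s_1s_2s_3,\qquad u_2=-(3-2s_1)s_2s_3,\qquad u_3=(3+2s_1)s_2s_3. \tag{2.1}
$$

Players 2 and 3 play matching pennies. Player 1 bets on the winner, and the bet sets their stakes.

Identify the mixed strategy of player $j$ with its mean $q_j\in[-1,1]$. Action $a\in\{-1,1\}$ then earns her $a\,b_j(q)$, where

$$
b(q)=(q_2q_3,\;-g\,q_3,\;h\,q_2),\qquad g=3-2q_1,\qquad h=3+2q_1. \tag{2.2}
$$

We have $1\le g,h\le5$. The Nash equilibria are the profiles with $q_2=q_3=0$.

The score $Y_j$ of player $j$ is an initial value plus $\eta/2$ times the difference between the cumulative observed payoffs of her two actions. With regularizer $\varphi$, she plays

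$$
q_j=\arg\max_{q\in[-1,1]}\{qY_j-\varphi(q)\}=F'(Y_j),
$$

where $F$ is the convex conjugate of $\varphi$.

**Assumption 2.1.** The function $F$ is smooth and even, with $F(0)=0$, and:

(i) $F''>0$, and $|F'''|\le CF''$ for some constant $C$;

(ii) $F'(y)\to1$ and $yF''(y)\to0$ as $y\to\infty$.

In terms of $\varphi$, this asks for $|\varphi'''|\le C(\varphi'')^2$, and for $\varphi'\to\infty$ and $\varphi'/\varphi''\to0$ as $q\to1$. It holds for the entropy, the Tsallis entropies with index in $(0,1)$, and the log barrier. Multiplicative weights is the case $F=\log\cosh$, where $F''=1-(F')^2$. Scores in $\mathbb R^3$ correspond exactly to fully mixed profiles.

In continuous time, noisy FTRL is the equation

$$
dY=\eta\,\big(b\,dt+\Sigma\,dW\big),\qquad m:=\Sigma\Sigma^{T}, \tag{2.3}
$$

where $b$ and $\Sigma$ are evaluated at the current profile $q$. Let $W_0,\dots,W_3$ be independent Brownian motions and let $0<\sigma\le1/2$. We use two noise models.

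**Model 1 (common shock).** All payoffs share one multiplicative shock, and each is also observed with an additive error:

$$
dY_j=\eta\,\big(b_j\,dt+b_j\,dW_0+\sigma\,dW_j\big),\qquad m=bb^T+\sigma^2I .
$$

**Model 2 (independent noise).**

$$
dY_j=\eta\,\Big(b_j\,dt+\sqrt{\omega_jb_j^2+\sigma^2}\;dW_j\Big),\qquad \omega_j=\sigma+\tfrac32(1-\sigma)(1-q_j^2).
$$

An independent noise of variance $a$ in $Y_j/\eta$ arises from independent noises of variance $2a$ in the payoffs of the two actions. So both models have the Lipschitz, uniformly nondegenerate noise required in [9]. Model 2 also has the independent noise of [8].

Some dependence of $m$ on the state is necessary. Since $b_j$ does not depend on $q_j$, the drift has zero divergence, and for constant $m$ Lebesgue measure is invariant. A recurrent nondegenerate diffusion has only one $\sigma$-finite invariant measure up to a factor (Khas'minskii [16]). Hence constant nondegenerate noise cannot give positive recurrence in continuous time.

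## 3. Regularized Learning Algorithm

Let $0\le\sigma\le1/2$. The discrete algorithm runs as follows.

(1) *Initialization.* Choose $Y_0\in\mathbb R^3$ and set $t=0$.

(2) *Choice.* Player $j$ uses the mixed strategy $q_{j,t}=F'(Y_{j,t})$.

(3) *Feedback.* Draw an independent standard Gaussian vector $\zeta_t\in\mathbb R^3$. Player $j$ observes coordinate $j$ of a vector $Z_t$, given by one of two rules.

> **Model 3 (mixed feedback).** $Z_t=b(q_t)+\sigma\zeta_t$.
>
> **Model 4 (sampled actions).** The players draw independent actions $s_{j,t}$ with means $q_{j,t}$, and $Z_t=b(s_t)+\sigma\zeta_t$. In this model we take $F=\log\cosh$.

(4) *Update.* Set $Y_{t+1}=Y_t+\eta Z_t$, increase $t$ by one, and return to step (2).

With $\sigma=0$, Model 3 is ordinary deterministic FTRL, and Model 4 is the stochastic multiplicative weights algorithm of [6].

In both models $\mathbb E[Z_t\mid Y_t]=b(q_t)$, because $b$ is multilinear. We write $m=\mathbb E[Z_tZ_t^T\mid Y_t]$ for the uncentered second moment. Thus Models 1 and 3 have the same matrix $m$.

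The regret of player $j$ is

$$
\operatorname{Reg}_j(T)=\max_{a=\pm1}\sum_{t<T}(a-q_{j,t})\,b_j(q_t),
$$

with an integral in continuous time. In Model 4, regret computed from the sampled actions differs from this by $o(T)$ almost surely, by the strong law for martingales.

## 4. Recurrence Analysis for Regularized Learning

For $y\in\mathbb R^3$ write

$$
q_j=F'(y_j),\quad d_j=F''(y_j),\quad e_j=1-q_j^2,\quad r=\sum_j|y_j|,\quad \rho^2=q_2^2+q_3^2,\quad N=\sum_jd_jm_{jj}.
$$

Let $L=b\cdot\nabla$ be the derivative along the noiseless flow. Positive constants $c,C$ depend only on $F$ and may change from line to line. In Sections 4.1–4.3, $o(\cdot)$ refers to $r\to\infty$, uniformly in $y$, $\sigma$ and the model.

To treat all models together, put $\lambda=\sigma$ in Model 2 and $\lambda=1$ otherwise. Define

$$
\omega_j=\lambda+\tfrac32(1-\lambda)e_j,\qquad k_j=1+\tfrac12(1-\lambda)e_j,\qquad p_j=k_jq_j .
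$$

Then $\sigma\le\omega_j\le\frac32$, $1\le k_j\le\frac32$ and $dp_j/dq_j=\omega_j$. Moreover,

$$
Lp_j=\omega_jd_jb_j,\qquad m_{jj}=\omega_jb_j^2+\sigma^2+v_j. \tag{4.1}
$$

Here $v=0$ in Models 1–3. In Model 4 we have $d_j=e_j$ and $m_{jj}\ge1$, and $v_j$ is the variance of $b_j(s)$:

$$
v_1=1-q_2^2q_3^2,\qquad v_2=4d_1+g^2d_3,\qquad v_3=4d_1+h^2d_2. \tag{4.2}
$$

Since $|b|^2\le C\rho^2$ and $1\le C(q_2^2+d_2)$, all four models satisfy

$$
\sigma^2\le C(\sigma^2\rho^2+N),\qquad \operatorname{tr}m\le C(\rho^2+N). \tag{4.3}
$$

### 4.1 Conserved quantity analysis

Define

$$
P=F(y_2)+3y_1-2F(y_1),\qquad R=F(y_3)-3y_1-2F(y_1),\qquad V=P^2-PR+R^2 .
$$

Also put $A=2P-R$, $B=2R-P$ and $S=A+B=P+R$.

**Lemma 4.1.** We have $LP=LR=LV=0$, $|P|,|R|\le5r$, and $V\ge cr^2-C$. Both $V$ and $\nabla V$ vanish only at the origin. Finally,

$$
\nabla^2V=\operatorname{diag}(-2Sd_1,\;Ad_2,\;Bd_3)+H, \tag{4.4}
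$$

where $H$ is symmetric, $\|H\|\le C$ and $Hb=0$.

*Proof.* The gradients $\nabla P=(g,q_2,0)$ and $\nabla R=(-h,0,q_3)$ are orthogonal to $b$. This gives the first claim, and it gives (4.4) with

$$
H=2\nabla P\nabla P^T-\nabla P\nabla R^T-\nabla R\nabla P^T+2\nabla R\nabla R^T .
$$

From $0\le F(x)\le|x|$ we get $|P|,|R|\le5r$ and

$$
|y_1|\le\max(P,R),\qquad F(y_2)\le P+5|y_1|,\qquad F(y_3)\le R+5|y_1|.
$$

Also $F(x)\ge|x|/2-C$ and $V\ge\frac34\max(P^2,R^2)$. Hence $V\ge cr^2-C$, and $V=0$ forces $y=0$.

Now suppose that $\nabla V=(gA-hB,\,Aq_2,\,Bq_3)$ vanishes at some $y\ne0$. The numbers $A,B$ are not both zero, since $V>0$. As $gA=hB$, they are both nonzero and have the same sign. So $y_2=y_3=0$ and $y_1\neq0$. Then $P$ and $R$ have opposite signs, hence so do $A$ and $B$. This is a contradiction. ∎

The following picture is not needed in the proofs. Along the noiseless flow, $y_1$ oscillates in an interval whose right end is fixed by $P$ and whose left end is fixed by $R$. When player $j$ passes through indifference, noise or discrete steps add a positive convexity term to $F(y_j)$. The terms of players 2 and 3 lengthen the interval. The term of player 1 shortens it, because $F(y_1)$ enters $P$ and $R$ with a negative sign. The stakes make the interval grow until it contains zero, and from then on the term of player 1 dominates.

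### 4.2 Second-order drift analysis

Put

$$
\Gamma=Sp_1+\tfrac{13}{7}(P-R),\qquad K_1=-(2-k_2k_3)S,\qquad K_2=A-\frac{k_3\Gamma}{g},\qquad K_3=B+\frac{k_2\Gamma}{h}.
$$

For a nonempty set $I\subset\{1,2,3\}$, write $d_I=\prod_{j\in I}d_j$. Call a function $K$ *$I$-negative* if $|K|\le Cr$ and

$$
K\le-\frac r{35}+C\sum_{j\in I}|y_j|+o(r).
$$

Every such function satisfies

$$
d_IK\le-\frac r{70}\,d_I+o(1). \tag{4.5}
$$

Indeed, if $r$ is large and $K>-r/70$, then $|y_j|\ge cr$ for some $j\in I$. Assumption 2.1(ii) then gives $d_I=o(1/r)$.

**Lemma 4.2.** Each $K_j$ is $\{j\}$-negative. In addition:

* $-S$ is $\{1\}$-negative;
* $A$ is $\{1,2\}$-negative, and $B$ is $\{1,3\}$-negative;
* $S$ and $g^2A+h^2B$ are $\{2,3\}$-negative.

*Proof.* The functions $|x|-F(x)$ and $|x|(1-F'(x)^2)$ are locally bounded and are $o(|x|)$. Therefore

$$
F(y_j)=|y_j|+o(r),\qquad |y_j|e_j=o(r).
$$

So in any term below that has a factor $|y_j|$, we may replace $q_j$ and $p_j$ by $\operatorname{sign}y_j$, and $k_j$ by $1$, at a cost of $o(r)$.

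First, $S=|y_2|+|y_3|-4|y_1|+o(r)$, which proves the claims about $\pm S$. Next,

$$
k_2k_3(|y_2|+|y_3|)\le\tfrac32(k_2|y_2|+k_3|y_3|)=\tfrac32(|y_2|+|y_3|)+o(r).
$$

Hence $K_1\le-r/2+C|y_1|+o(r)$.

For $K_2$, write $\alpha=|y_1|$ and $\gamma=|y_3|$. Up to errors $O(|y_2|)+o(r)$, we have the following values.

| | $y_1\ge0$ | $y_1<0$ |
|---|---|---|
| $P$ | $\alpha$ | $-5\alpha$ |
| $R$ | $\gamma-5\alpha$ | $\gamma+\alpha$ |
| $A$ | $7\alpha-\gamma$ | $-11\alpha-\gamma$ |
| $\Gamma$ | $\frac{50}7\alpha+(p_1-\frac{13}7)\gamma$ | $-\frac{50}7\alpha+(p_1-\frac{13}7)\gamma$ |
| $K_2$ | $(7-\frac{50}7k_3)\alpha+\kappa\gamma$ | $(-11+\frac{10}7k_3)\alpha+\kappa\gamma$ |

Here

$$
\kappa=-1+\frac{13/7-p_1}{g}=\frac{-8/7+(2-k_1)q_1}{g}\le-\frac1{35}.
$$

Since $1\le k_3\le\frac32$, both coefficients of $\alpha$ in the last row are at most $-1/7$. So $K_2$ is $\{2\}$-negative. The table also shows that $A$ is $\{1,2\}$-negative.

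For $y_1\ge0$ we have $g\le h$. Up to $O(|y_2|+|y_3|)+o(r)$, the table then gives

$$
g^2A+h^2B=(7g^2-11h^2)\alpha\le-4\alpha .
$$

Finally, the map $(y_1,y_2,y_3)\mapsto(-y_1,y_3,y_2)$ exchanges $P$ with $R$, $A$ with $B$, $g$ with $h$, and $k_2$ with $k_3$. It changes the sign of $\Gamma$, so it sends $K_2$ to $K_3$. The remaining claims follow from this symmetry. ∎

For a constant $\varepsilon>0$, define the corrector $\Psi$ and the corrected drift $G$ by

$$
\Psi=\Gamma p_2p_3-\varepsilon\,(y_3p_2-y_2p_3),\qquad G=\operatorname{tr}(m\nabla^2V)+L\Psi .
$$

**Lemma 4.3.** There are $\varepsilon>0$, $\sigma_0\in(0,1/2]$ and $r_0\ge1$, depending only on $F$, such that in all four models

$$
G\le-c\,(\rho^2+rN)\qquad\text{whenever }\sigma\le\sigma_0\text{ and } r\ge r_0 .
$$

*Proof.* By (4.4),

$$
G=\Xi+\operatorname{tr}(mH)-\varepsilon L(y_3p_2-y_2p_3),
$$

where

$$
\Xi=-2Sd_1m_{11}+Ad_2m_{22}+Bd_3m_{33}+L(\Gamma p_2p_3).
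$$

We bound the three terms of $G$ in turn, for $r\ge1$.

*The first term.* Since $P$ and $R$ are conserved, (4.1) gives

$$
L(\Gamma p_2p_3)=Sp_2p_3\,\omega_1d_1b_1+\Gamma p_3\,\omega_2d_2b_2+\Gamma p_2\,\omega_3d_3b_3 .
$$

Substitute $p_2p_3=k_2k_3b_1$, $p_3=-k_3b_2/g$ and $p_2=k_2b_3/h$ in the three summands respectively. With (4.1) and (4.2), this yields

$$
\Xi=\sum_j\omega_jb_j^2\,d_jK_j+\sigma^2(-2Sd_1+Ad_2+Bd_3)+\Xi_4 . \tag{4.6}
$$

Here $\Xi_4=0$ in Models 1–3, while in Model 4

$$
\Xi_4=-2Sd_1v_1+4Ad_1d_2+4Bd_1d_3+(g^2A+h^2B)d_2d_3 .
$$

Put $d_0=F''(0)$ and $\Theta_0=\sum_j\omega_jb_j^2d_j$. The function $F''$ is even, smooth and bounded, so $|1-d_3/d_0|\le Cq_3^2\le Cb_2^2$. Likewise $|1-d_2/d_0|\le Cb_3^2$. Using $\sigma\le\omega_j$, we obtain

$$
\sigma^2\,\big|d_j-d_2d_3/d_0\big|\le C\sigma\Theta_0,\qquad j=2,3. \tag{4.7}
$$

Thus the middle term of (4.6) is at most

$$
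\sigma^2\big(-2Sd_1+Sd_2d_3/d_0\big)+C\sigma r\Theta_0 .
$$

Apart from the error $C\sigma r\Theta_0$, every term now has the form $w\,d_IK$, where $0\le w\le C\operatorname{tr}m$ and $K$ is $I$-negative by Lemma 4.2. Applying (4.5) to each term gives

$$
\Xi\le-cr\Theta+C\sigma r\Theta_0+o(1)\operatorname{tr}m,
$$

where

$$
\Theta=\Theta_0+\sigma^2(d_1+d_2d_3)+\mathbf 1_{\text{Model 4}}\,(d_1v_1+d_1d_2+d_1d_3+d_2d_3).
$$

By (4.1), (4.2) and (4.7), we have $N\le C\Theta$. Hence there is $c_1>0$ such that, for all small $\sigma$,

$$
\Xi\le-c_1rN+o(1)(\rho^2+N). \tag{4.8}
$$

*The second term.* In Models 1, 3 and 4, the matrix $m-bb^T$ is positive semidefinite with trace $3\sigma^2+\sum_jv_j$. In Model 4 we have $\sum_jv_j\le C\sum_jd_j\le CN$. Since $Hb=0$, (4.3) gives $\operatorname{tr}(mH)\le C(\sigma^2\rho^2+N)$ in these three models.

In Model 2 we use $\operatorname{tr}(mH)\le C\sum_j\omega_jb_j^2+C\sigma^2$. If $d_j\ge r^{-1/2}$, then $\omega_jb_j^2\le r^{1/2}N$. If $d_j<r^{-1/2}$, then $e_j=o(1)$, because $F''$ is positive and continuous. In that case $\omega_jb_j^2\le C(\sigma+o(1))\rho^2$. So in all four models

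$$
\operatorname{tr}(mH)\le C(\sigma+o(1))\rho^2+Cr^{1/2}N. \tag{4.9}
$$

*The third term.* We have

$$
L(y_3p_2-y_2p_3)=hk_2q_2^2+gk_3q_3^2+y_3\omega_2d_2b_2-y_2\omega_3d_3b_3 .
$$

Since $|F'(x)|\ge c\min(1,|x|)$, we have $|y_3|\le Cr|q_3|\le Cr|b_2|$, and likewise $|y_2|\le Cr|b_3|$. Hence there is $C_1$ with

$$
L(y_3p_2-y_2p_3)\ge\rho^2-C_1rN. \tag{4.10}
$$

Take $\varepsilon=c_1/(2C_1)$. Then (4.8)–(4.10) give

$$
G\le-\big(c_1/2-o(1)\big)\,rN-\big(\varepsilon-C\sigma-o(1)\big)\,\rho^2 .
$$

Choose $\sigma_0$ small and then $r_0$ large. ∎

### 4.3 Learning rate error analysis

From now on $\sigma\le\sigma_0$. Put

$$
\Omega=\{r\le r_0\},\qquad U=V+\tfrac\eta2\Psi .
$$

Since $|\Psi|\le Cr$, we have $cr^2-C\le U\le C(1+r^2)$ for all $\eta\le1$.

Let $\mathcal L$ be the generator of the process. In Models 1 and 2,

$$
\mathcal Lf=\eta Lf+\tfrac{\eta^2}2\operatorname{tr}(m\nabla^2f).
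$$

In Models 3 and 4, $\mathcal Lf(y)=\mathbb E f(y+\eta Z)-f(y)$, where $Z$ is the feedback at $y$.

**Lemma 4.4.** There is $\eta_0\in(0,1]$, depending only on $F$, such that for $0<\eta\le\eta_0$, in all four models,

$$
\mathcal LU\le-c\eta^2(\rho^2+rN)\quad\text{outside }\Omega,\qquad \mathcal LU\le C\eta^2\quad\text{on }\Omega .
$$

*Proof.* Let $Q_y(z)=|z|^2+r\sum_jd_jz_j^2$. We first check that

$$
|\nabla^3V(y)[z,z,z]|\le C|z|\,Q_y(z),\qquad |\nabla^2\Psi(y)[z,z]|\le C\,Q_y(z). \tag{4.11}
$$

The tensor $\nabla^3V$ equals $A\nabla^3P+B\nabla^3R$ plus bounded terms. The tensors $\nabla^3P$ and $\nabla^3R$ are diagonal, with $j$th entry $O(d_j)$. This gives the first bound.

The function $\Psi$ is a linear combination of products of two factors. The first factor is one of $P,R,y_2,y_3$. It is $O(r)$ and has bounded first and second derivatives. The second factor is a product of distinct $p_j$. The first two derivatives of $p_j$ in $y_j$ are $O(d_j)$, and

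$$
d_id_j|z_iz_j|\le C(d_iz_i^2+d_jz_j^2).
$$

The product rule now gives the second bound.

We claim that

$$
\big|\mathcal LU-\tfrac{\eta^2}2G\big|\le C\eta^3(\operatorname{tr}m+rN). \tag{4.12}
$$

In continuous time, the difference on the left equals $\frac{\eta^3}4\operatorname{tr}(m\nabla^2\Psi)$, because $LV=0$. Averaging (4.11) over a centered Gaussian vector $z$ with covariance $m$ proves (4.12).

In discrete time, expand $V$ to second order and $\Psi$ to first order. Since $\mathbb EZ=b$ and $\mathbb EZZ^T=m$, the main terms add up to $\frac{\eta^2}2G$. Assumption 2.1(i) gives $F''(x+z)\le e^{C|z|}F''(x)$. So by (4.11), the remainders are at most $C\eta^3e^{C|Z|}Q_y(Z)$ in absolute value.

Now $Z=X+\sigma\zeta$, where $X$ is bounded and independent of $\zeta$. We have $m_{jj}=\mathbb EX_j^2+\sigma^2$ and $Z_j^2\le2X_j^2+2\sigma^2\zeta_j^2$. Hence

$$
\mathbb E\big[Z_j^2e^{C|Z|}\big]\le C\,m_{jj}, \tag{4.13}
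$$

which proves (4.12) in this case too.

Outside $\Omega$, the right side of (4.12) is at most $C\eta^3(\rho^2+rN)$ by (4.3). Lemma 4.3 absorbs it for small $\eta$. On $\Omega$, the quantities $G$, $\operatorname{tr}m$ and $rN$ are bounded. ∎

### 4.4 Regret analysis

In discrete time, define the convexity terms

$$
\beta_{j,t}=F(Y_{j,t+1})-F(Y_{j,t})-\eta\,q_{j,t}Z_{j,t}\ge0 .
$$

**Lemma 4.5.** After decreasing $\eta_0$ if necessary, in all four models, almost surely as $T\to\infty$,

$$
\operatorname{Reg}_j(T)\ge\frac\eta4\sum_{t<T}(d_jm_{jj})(Y_t)-o(T),
$$

with an integral in continuous time.

*Proof.* In discrete time, the differences $Z_t-b(q_t)$ are martingale differences with bounded variance. Replacing $b_j(q_t)$ by $Z_{j,t}$ in the regret therefore costs $o(T)$ almost surely. This gives

$$
\eta\operatorname{Reg}_j(T)=|Y_{j,T}-Y_{j,0}|-F(Y_{j,T})+F(Y_{j,0})+\sum_{t<T}\beta_{j,t}+o(T).
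$$

Since $F(x)\le|x|$, it follows that

$$
\eta\operatorname{Reg}_j(T)\ge\sum_{t<T}\beta_{j,t}-o(T). \tag{4.14}
$$

By Taylor's formula and (4.13), the conditional mean of $\beta_{j,t}$ is $\frac{\eta^2}2d_jm_{jj}(1+O(\eta))$. Also $\beta_{j,t}\le2\eta|Z_{j,t}|$ has bounded variance. The strong law for martingales completes the discrete case.

In continuous time, Itô's formula gives (4.14) with $\frac{\eta^2}2\int_0^Td_jm_{jj}\,dt$ in place of the sum. The martingale terms have bounded integrands, so they are $o(T)$. ∎

### 4.5 Unified recurrence analysis

We use the following standard criterion (Meyn and Tweedie [17, Chapters 11 and 17] and [18, Theorem 4.2]; Khas'minskii [16]).

**Lemma 4.6 (Foster–Lyapunov criterion).** Let $Y$ be one of the following:

* a Markov chain on $\mathbb R^3$ with a continuous positive transition density;
* an irreducible Markov chain on a translate of a discrete subgroup of $\mathbb R^3$;
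* a diffusion with bounded Lipschitz coefficients and uniformly positive definite covariance.

Suppose that a smooth function $U$ tends to infinity with $|y|$, and that $\mathcal LU\le-a+a'\mathbf 1_\Omega$ for some $a,a'>0$ and a compact set $\Omega$. Then $Y$ is positive Harris recurrent and has a unique invariant probability $\pi$. From every starting point, the time average of each bounded measurable function converges almost surely to its $\pi$-mean.

We need one consequence. Let $f$ be $C^2$ and bounded below, and let $\phi$ be bounded and measurable. Then

$$
\mathcal Lf\le\phi\quad\Longrightarrow\quad\int\phi\,d\pi\ge0. \tag{4.15}
$$

Indeed, Dynkin's formula, with localization and Fatou's lemma, gives

$$
\inf f\le f(Y_0)+\mathbb E\int_0^T\phi(Y_t)\,dt,
$$

with a sum in discrete time. Divide by $T$ and let $T\to\infty$.

**Theorem 4.7.** Let Assumption 2.1 hold and let $0<\eta\le\eta_0$. Consider the game (2.1) in Model 1, 2 or 3 with $0<\sigma\le\sigma_0$, or in Model 4 with $0\le\sigma\le\sigma_0$. Put $\nu=\sigma^2$ in Models 1–3 and $\nu=1$ in Model 4. From every initial score:

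(i) The process is positive Harris recurrent. Its empirical distribution converges almost surely to a probability $\pi$ carried by fully mixed profiles.

(ii) $\pi(\Omega)\ge c\nu$. On $\Omega$, every action has probability at least $(1-F'(r_0))/2$. Neither bound depends on $\eta$.

(iii) For every player $j$, almost surely,

$$
\liminf_{T\to\infty}\frac{\operatorname{Reg}_j(T)}T\ge c\,\nu^2\eta .
$$

In Model 4 with $\sigma=0$, the state space is $Y_0+\eta\Lambda$, where $\Lambda\subset\mathbb Z^3$ is the group generated by the vectors $b(s)$.

*Proof.* We have $m_{jj}\ge\nu$ for every $j$. So (4.3) gives $\rho^2+N\ge c\nu$, and Lemma 4.4 gives

$$
\mathcal LU\le-c\nu\eta^2+C\eta^2\mathbf 1_\Omega . \tag{4.16}
$$

For $\sigma>0$, the process is of the first or third type in Lemma 4.6. In Model 4 with $\sigma=0$, each of the eight steps $\eta b(s)$ has positive probability at every state. These eight steps sum to zero, so the other seven undo any one of them. The chain is therefore irreducible on $Y_0+\eta\Lambda$.

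Lemma 4.6 now proves (i). Applying (4.15) to (4.16) proves (ii). On $\Omega$ we have $d_jm_{jj}\ge c\nu$, so (iii) follows from (ii) and Lemma 4.5. ∎

The same Lyapunov function handles the algorithm without noise.

**Theorem 4.8.** Consider Model 3 with $\sigma=0$. After decreasing $\eta_0$ if necessary, for each $0<\eta\le\eta_0$ there is a compact set $\mathcal K_\eta\subset\{r\le C,\ \rho\ge c\}$ with nonempty interior and the following properties.

(i) The update maps $\mathcal K_\eta$ into its interior. Every orbit that does not start at a Nash equilibrium enters $\mathcal K_\eta$.

(ii) Along each such orbit, $\liminf_T\operatorname{Reg}_j(T)/T\ge c\eta$ for every player $j$.

(iii) For all games in a neighborhood of (2.1), which may depend on $\eta$, the update still maps $\mathcal K_\eta$ into its interior. Orbits starting in $\mathcal K_\eta$ satisfy $\liminf_T\sum_j\operatorname{Reg}_j(T)/T\ge c\eta$.

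In particular, the intersection of the forward images of $\mathcal K_\eta$ is an attractor consisting of fully mixed profiles.

*Proof.* We first show that the line of equilibria repels. Let $\psi(x)=3x-2F(x)$, so that $1<\psi'<5$. Define

$$
J=\psi^{-1}(P)+\psi^{-1}(R).
$$

Since $P=\psi(y_1)+F(y_2)$ and $R=\psi(-y_1)+F(y_3)$,

$$
\tfrac15\big(F(y_2)+F(y_3)\big)\le J\le F(y_2)+F(y_3). \tag{4.17}
$$

Thus $J$ vanishes exactly at the equilibria.

Write $\Delta$ for the change in one step. The first-order changes of $P$ and $R$ vanish by Lemma 4.1, so

$$
\Delta P=\beta_2-2\beta_1,\qquad \Delta R=\beta_3-2\beta_1,\qquad c\eta^2d_jb_j^2\le\beta_j\le C\eta^2d_jb_j^2 . \tag{4.18}
$$

If $J\le\delta\le1$, then $d_2,d_3\ge c$ and $cJ\le\rho^2\le CJ$. Since $b_1^2=q_2^2q_3^2$, we get

$$
\Delta P\ge(c-C\delta)\eta^2q_3^2,\qquad \Delta R\ge(c-C\delta)\eta^2q_2^2 .
$$

Fix $\delta$ small. Then $\Delta J\ge c\eta^2J$ whenever $J\le\delta$. Also $|\Delta J|\le C\eta^2<\delta/2$ everywhere, if $\eta_0$ is small. Consequently $\{J\ge\delta/2\}$ is mapped into $\{J>\delta/2\}$, and every orbit with $J>0$ enters this set. On it, $\rho\ge c$ by (4.17).

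One step changes $r$ by at most $11$. Choose a constant $u_*$ larger than the maximum of $U$ over $r\le r_0+11$ and $\eta\le1$. Take it also large enough that

$$
\mathcal K_\eta=\{J\ge\delta/2,\ U\le u_*\}
$$

has nonempty interior. On $\{J\ge\delta/2\}\setminus\Omega$, Lemma 4.4 shows that $U$ decreases by at least $c\eta^2$ in each step. A step from $\Omega$ ends in $\{U<u_*\}$. This proves (i).

On $\mathcal K_\eta$, (4.18) gives $\beta_2+\beta_3\ge c\eta^2$. Since $P$ and $R$ stay bounded, (4.18) also gives

$$
\sum_{t<T}\beta_{j,t}=2\sum_{t<T}\beta_{1,t}+O(1),\qquad j=2,3 .
$$

So each of the three sums is at least $c\eta^2T-O(1)$, and (4.14) proves (ii).

For any $2\times2\times2$ game, the update is $y\mapsto y+\eta\tilde b(q)$, where $\tilde b_j$ is half the payoff difference between the two actions of player $j$. The field $\tilde b$ converges uniformly to $b$ as the payoffs converge to (2.1). By compactness, nearby updates also map $\mathcal K_\eta$ into its interior. On this set $|\tilde b|\ge c$, so $\sum_j\beta_j\ge c\eta^2$. Inequality (4.14) holds in every such game, which proves (iii). ∎

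Finally, the stationary distribution can be concentrated at the center of the strategy space.

**Theorem 4.9.** Let $0<\eta\le\eta_0$ and $\delta>0$. There is a diagonal matrix $\Sigma(q)$, Lipschitz on $[-1,1]^3$ and uniformly positive definite, with the following property. From every initial score, the solution of (2.3) in the game (2.1) satisfies

$$
\lim_{T\to\infty}\frac1T\int_0^T\mathbf 1\Big\{\max_j|q_{j,t}|\le\delta\Big\}\,dt\ge1-\delta\qquad\text{almost surely.}
$$

*Proof.* Start from Model 2 with $\sigma=\sigma_0$. By Lemma 4.1, there is $\ell>0$ such that

$$
\{V\le2\ell\}\subset\{r<r_0\}\cap\Big\{\max_j|q_j|\le\delta\Big\}.
$$

For $\tau\in(0,1)$, take a smooth function $\theta:\mathbb R^3\to[\tau,1]$ that equals $\tau$ on $\{V\le\ell\}$ and $1$ on $\{V\ge2\ell\}$. Replace $m$ by $\theta m$. The noise changes only on a compact set of fully mixed profiles, so it remains Lipschitz in $q$ and uniformly nondegenerate. Call the new generator $\mathcal L_\tau$, and put $\Omega'=\Omega\cap\{V\ge2\ell\}$. The positive constants $a_1,\dots,a_4$ below do not depend on $\tau$.

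Let $\chi$ be a smooth cutoff that vanishes on $\{V\le2\ell\}$ and equals $1$ outside $\Omega$. We have $\mathcal L_\tau=\mathcal L$ on $\{V\ge2\ell\}$, and $\mathcal L_\tau(\chi U)=0$ on $\{V<2\ell\}$. So (4.16) gives

$$
\mathcal L_\tau(\chi U)\le-a_1\mathbf 1_{\Omega^c}+a_2\mathbf 1_{\Omega'} .
$$

By Lemma 4.6, the new process is positive Harris recurrent. By (4.15), its invariant probability $\pi_\tau$ satisfies

$$
a_1\pi_\tau(\Omega^c)\le a_2\pi_\tau(\Omega'). \tag{4.19}
$$

Now choose $\ell'>\max_\Omega V$, and let $f=-(\ell'-V)_+^n$ with $n\ge3$. Since $LV=0$,

$$
\mathcal L_\tau f=\frac{\eta^2}2\,\theta\,n\,(\ell'-V)_+^{\,n-2}\Big[(\ell'-V)\operatorname{tr}(m\nabla^2V)-(n-1)\,\nabla V^Tm\nabla V\Big].
$$

On the compact set $\{\ell\le V\le\ell'\}$, the quantity $\nabla V^Tm\nabla V\ge\sigma_0^2|\nabla V|^2$ has a positive minimum by Lemma 4.1. Fix $n$ so large that the bracket is at most $-1$ there. On $\{V\le\ell\}$ we have $\theta=\tau$. Therefore

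$$
\mathcal L_\tau f\le a_3\tau-a_4\mathbf 1_{\Omega'} .
$$

By (4.15), $\pi_\tau(\Omega')\le a_3\tau/a_4$. Together with (4.19), this gives $\pi_\tau(V\ge2\ell)=O(\tau)$. Choose $\tau$ small and apply the ergodic statement of Lemma 4.6. ∎

## 5. Conclusions

Noise and discrete steps do not always drive regularized learning to the boundary of a finite game. In the game (2.1), a quadratic form in two conserved quantities becomes a Lyapunov function once a small corrector is added. It yields interior stationary distributions under four kinds of random feedback, an interior attractor without noise, and regret at least of order $\eta T$ for every small $\eta$. For multiplicative weights, the worst-case order of the long-run average regret is therefore attained in self-play in one fixed game.

The stochastic results use the exact conservation laws of (2.1) and require the additive noise level $\sigma$ to be small. We do not know whether positive recurrence can occur with two players, or on an open set of games.
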